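\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\assert}[1]{\llbracket #1 \rrbracket}
\DeclareMathOperator{\clip}{clip}

\title{On Maximizing the F-measure in Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The F-measure is a standard criterion in multi-label classification and structured output prediction. For an arbitrary distribution on $m$ labels, the General F-measure Maximizer (GFM) computes a Bayes-optimal prediction from an $m\times m$ matrix of parameters in time $O(m^2)$. This article lowers the exponent from $2$ to $4/3$, with the same input and without distributional assumptions. We first show that a prediction within a factor $1-2^{-b}$ of the optimum can be found in expected time $m^{4/3+o(1)}$ for every precision $b=m^{o(1)}$. We then give an algorithm that always returns an exact maximizer and is never asymptotically slower than GFM. It runs in expected time $m^{4/3+o(1)}$ unless more than $m^{1/3}$ prediction sizes are optimal up to a polynomial number of bits. Finally, we prove that an exception of this kind is unavoidable: exact maximization requires $\Omega(m^2)$ accesses to the matrix in the worst case, even for randomized algorithms that may err. The upper bounds rest on a geometric estimate of how often labels can enter and leave the best prediction as its size grows.
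\end{abstract}

\noindent{\bf Keywords:} F-measure, Bayes-optimal predictions, multi-label classification, inference complexity, kinetic data structures, polynomial partitioning

\section{Introduction}

The F-measure compares a predicted set of labels $h\subseteq[m]=\{1,\dots,m\}$ with the true set $y\subseteq[m]$ through
\[
F(y,h)=\frac{2\,|y\cap h|}{|y|+|h|},\qquad F(\emptyset,\emptyset)=1 .
\]
It is used in multi-label classification, in sequence labeling and, under the name Dice coefficient, in image segmentation. In the decision-theoretic setting, the true set is a random variable $Y$ with distribution $P$, and one looks for a prediction attaining
\begin{equation}\label{eq:problem}
U^*=\max_{h\subseteq[m]}U(h),\qquad U(h)=\E\,[F(Y,h)] .
\end{equation}

The main result of \citet{Waegeman2014}, which goes back to \citet{Dembczynski2011}, solves (\ref{eq:problem}) for every $P$. Their GFM algorithm takes $P(Y=\emptyset)$ and an $m\times m$ matrix $\Delta$, finds the best prediction of each size from the corresponding column, and needs $O(m^2)$ time. Later work has accelerated the computation of $\Delta$ \citep{Wang2026} and has shown that exactly calibrated convex surrogates need quadratic dimension \citep{Zhang2026}. To our knowledge, the quadratic running time has not been improved for arbitrary distributions, even if an error such as $m^{-10}$ is allowed. This matters because (\ref{eq:problem}) is solved once for each test instance, and $m$ may be the number of pixels of an image.

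We prove three results, all for the input of GFM.
\begin{enumerate}
\item For every distribution and every integer $b\ge2$, a prediction with $U(h)\ge(1-2^{-b})U^*$ can be computed in expected time
\[
m\cdot\min\{m^{1/3},2^{b/6}\}\cdot\exp\big(O(\sqrt{\log m\,\log b}\,)\big)
\]
(Theorem~\ref{thm:approx}). This is at most $m^{4/3+o(1)}$ for any inverse polynomial or inverse quasi-polynomial error. The entries of $\Delta$ need only be correct to $b+\log_2b+O(1)$ bits.
\item An exact maximizer can be computed in expected time $m^{4/3}\exp(O(\sqrt{\log m\,\log\kappa}))$, and always in time $O(m^2)$ (Theorem~\ref{thm:exact}). Up to an additive constant, $\kappa$ is the smaller of two numbers: the number of possible values of $|Y|$, and the number of bits needed to rule out all but $\lceil m^{1/3}\rceil$ prediction sizes. Neither has to be known. After a tiny random perturbation of any distribution, the expected time is at most $m^{4/3+o(1)}$ (Corollary~\ref{cor:smoothed}).
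\item The dependence on $b$ and $\kappa$ cannot be removed. At a precision of $\Theta(m)$ bits, and hence for exact maximization, every randomized algorithm reads $\Omega(m^2)$ entries in the worst case (Theorem~\ref{thm:lower}).
\end{enumerate}

That $\Delta$ can be recovered accurately from few columns is a routine fact about Cauchy matrices. It does not give a fast algorithm by itself, since there remain $m$ selection problems of size $m$. The substance of this article is that these problems can be solved together, because their solutions overlap heavily.

Section~\ref{sec:framework} fixes the framework, and Section~\ref{sec:existing} reviews existing algorithms. Section~\ref{sec:structure} studies how the ranking of the labels depends on the prediction size. Our algorithms are presented in Section~\ref{sec:algorithm} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:application} shows how to run the method on samples and graphical models without forming $\Delta$. The proofs of Theorems~\ref{thm:band} and~\ref{thm:lower} are given in an appendix.

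\section{Formal Framework}\label{sec:framework}

Throughout, $m\ge2$. Let $p_0=P(Y=\emptyset)$ and $p_{is}=P(i\in Y,\,|Y|=s)$. For real $x>0$ define
\[
\Delta_i(x)=\sum_{s=1}^m\frac{2p_{is}}{s+x},
\]
and let $\Delta$ be the matrix with entries $\Delta_{ik}=\Delta_i(k)$ for $i,k\in[m]$. Each function $\Delta_i$ is nonnegative and convex, and it satisfies
\begin{equation}\label{eq:mono}
\Delta_i(x')\le\Delta_i(x)\le\frac{x'}{x}\,\Delta_i(x')\qquad(0<x\le x').
\end{equation}
By linearity of expectation,
\begin{equation}\label{eq:utility}
U(\emptyset)=p_0,\qquad U(h)=\sum_{i\in h}\Delta_{ik}\quad\text{if }|h|=k\ge1 .
\end{equation}
We write $U_k=\max_{|h|=k}U(h)$, so that $U^*=\max_{0\le k\le m}U_k>0$.

\begin{definition}
A prediction $h$ is \emph{$\epsilon$-optimal} if $U(h)\ge(1-\epsilon)U^*$.
\end{definition}

Since $U^*\le1$, such a prediction has regret $U^*-U(h)\le\epsilon$. The running time of our exact algorithm depends on the following quantity.

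\begin{definition}\label{def:kappa}
Let $r$ be the number of $s\in[m]$ with $P(|Y|=s)>0$. Let $U'$ be the entry in position $\lceil m^{1/3}\rceil+1$ when $U_0,\dots,U_m$ are listed in nonincreasing order, and let $\gamma=1-U'/U^*$. The \emph{resolution} of $P$ is
\[
\kappa=2+\min\{r,\ \log_2(1/\gamma)\},
\]
where $\log_2(1/0)=\infty$.
\end{definition}

Ties between predictions of equal size play no role in this definition, and up to $\lceil m^{1/3}\rceil$ sizes may be exactly tied without forcing $\gamma=0$.

An algorithm receives $p_0$ and has random access to $\Delta$. As in the analysis of GFM, arithmetic operations and comparisons have unit cost. Algorithms may draw random integers. Unless stated otherwise, expected running times refer to these draws only. All implied constants are absolute. We write $\Gamma(m,d)$ for any factor of the form
\[
\Gamma(m,d)=\exp\big(O(\sqrt{\log m\,\log d}\,)\big),\qquad d\ge2 .
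\]
For $d=O(m)$, such a factor absorbs constants and fixed powers of $d$ and $\log m$. It is $m^{o(1)}$ whenever $d=m^{o(1)}$.

\section{Existing Algorithms and Their Running Times}\label{sec:existing}

\subsection{Algorithms for Restricted Distributions}

For independent labels, \citet{Lewis1995} showed that an optimal prediction consists of labels with the largest marginal probabilities. A single ranking then serves all sizes, and the candidate predictions are nested. This underlies the exact algorithms of \citet{Chai2005}, \citet{Jansche2007} and \citet{Ye2012}, the last of which is quadratic. \citet{Gasse2016} reduce the number of parameters when the labels split into independent groups. In segmentation, \citet{Dai2023} and \citet{WangDai2025} obtain faster rules by approximating the expected score under independence, and \citet{WangDai2026} study a relaxation of that assumption. We ask instead for a prescribed precision under every distribution.

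\subsection{Algorithms for Arbitrary Distributions}

Under dependence, the ranking changes with the size of the prediction. By (\ref{eq:utility}), $U_k$ is the sum of the $k$ largest entries in column $k$, and one linear-time selection per column gives the following result.

\begin{theorem}[\citealp{Waegeman2014}, Theorems 5.1 and 5.2 of the arXiv version]
Given $\Delta$ and $p_0$, GFM solves (\ref{eq:problem}) in time $O(m^2)$.
\end{theorem}

If the input is the matrix $(p_{is})$, then $\Delta$ has to be computed first. \citet{Wang2026} expresses this step through convolutions, which reduces its cost to $O(m^2\log m)$. \citet{Zhang2020} use the same parameters to construct calibrated surrogates. \citet{Zhang2026} shows that the loss matrix has rank $m^2-m+2$ and convex calibration dimension $\Theta(m^2)$. None of these results reduces the cost of the $m$ selections. Skipping columns does help at low precision, since by (\ref{eq:mono}) a geometric sequence of sizes with ratio $1+\epsilon$ suffices. Once $\epsilon<1/m$, however, such a sequence contains every size.

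\section{The Ranking of Labels as a Function of Prediction Size}\label{sec:structure}

We establish three facts. The rows of $\Delta$ are piecewise close to polynomials of low degree. A ranking defined by such polynomials cannot change too often near the boundary of the prediction. And reusing the ranking of a nearby size causes only a second-order loss at the optimum.

\subsection{Replacing Rows by Polynomials}

Partition $[m]$ into $O(\log m)$ consecutive \emph{blocks} of the form $J=\{a,\dots,\min(m,\lfloor3a/2\rfloor)\}$. Polynomial approximation of $1/(s+x)$ on such blocks is familiar from fast multipole methods \citep{Greengard1987}. To make it stable, we choose the nodes by the determinant exchange argument of \citet{Awerbuch2004}.

\begin{lemma}\label{lem:interp}
Let $J$ be a block and $2\le d\le m$. In time $m\,d^{O(1)}\log m$, one can compute polynomials $f_1,\dots,f_m$ of degree at most $d$ from at most $d+1$ columns of $\Delta$, chosen independently of $P$, with the following property. If the entries read have relative error at most $\xi\ge0$, then
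\begin{equation}\label{eq:interp}
|f_i(k)-\Delta_{ik}|\le\delta\,\Delta_{ik}\quad(i\in[m],\ k\in J),\qquad\text{where }\delta=2^{-d-1}+3(d+1)\xi .
\end{equation}
\end{lemma}

\begin{proof}
If $|J|\le d+1$, interpolate at all points of $J$. Otherwise start with any distinct nodes $x_0,\dots,x_d\in J$, with Lagrange basis $\ell_0,\dots,\ell_d$. As long as $|\ell_j(k)|>2$ for some $j$ and some $k\in J$, replace $x_j$ by $k$. This multiplies the absolute Vandermonde determinant by $|\ell_j(k)|$. That determinant is an integer between $1$ and $m^{(d+1)^2}$, so the process stops after $O(d^2\log m)$ steps. Let $f_i$ interpolate the supplied entries of row $i$ at the final nodes.

The error at $k$ in interpolating $x\mapsto1/(s+x)$ equals
\[
\frac1{s+k}\prod_{j=0}^d\frac{x_j-k}{x_j+s},
\]
and each factor of the product has absolute value at most $1/2$. For exact entries, the error in row $i$ is therefore at most $2^{-d-1}\Delta_{ik}$. Inexact entries add at most $\sum_j|\ell_j(k)|\,\xi\,\Delta_i(x_j)\le3(d+1)\xi\Delta_{ik}$, by (\ref{eq:mono}).
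\end{proof}

\subsection{Movement Near the Boundary of the Prediction}\label{sec:band}

Consider arbitrary real polynomials $f_1,\dots,f_m$ of degree at most $d$, where $d\ge2$, and a \emph{grid} of integers $1\le k_1<\dots<k_Q\le m$. Let $\pi_q(i)\in[m]$ be the rank of label $i$ when the values $f_i(k_q)$ are sorted in decreasing order, with ties broken in favor of the smaller index. The \emph{offset} of $i$ at stage $q$ is
\[
o_q(i)=\pi_q(i)-k_q ,
\]
so the top $k_q$ labels are those with nonpositive offset. For an integer $L\ge1$, put $\clip_L(z)=\max\{-L,\min\{L,z\}\}$ and
\[
W(L)=\sum_{q=1}^{Q-1}\sum_{i=1}^m\big|\clip_L(o_{q+1}(i))-\clip_L(o_q(i))\big| .
\]
This is the total movement of the labels within $L$ ranks of the boundary.

\begin{theorem}\label{thm:band}
Let $0<\eta\le1/6$ and $\beta=1/3+\eta$. For $1\le L\le m$,
\[
W(L)\le d^{O(1/\eta)}\,L^2\,(m/L)^{1/(1-\beta)} .
\]
\end{theorem}

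For small $\eta$, the bound is roughly $m^{3/2}L^{1/2}$, whereas counting all crossings of the graphs gives only $O(dm^2)$. The theorem belongs to the study of levels in arrangements of curves, where the closest results are those of \citet{Chan2005} and \citet{Sharir2017}. Like the latter authors, we lift curves to $\R^3$ by their slopes \citep{Ellenberg2016} and count the sheets of a partitioning surface below a point \citep{Aronov2018}. We give a direct proof because we need a moving level and an explicit dependence on the degree, which in our application grows with the precision.

\subsection{Reusing a Ranking}

The next lemma is needed only for the term $2^{b/6}$ in our running time. For $A\subseteq[m]$, write $S_A(x)=\sum_{i\in A}\Delta_i(x)$.

\begin{lemma}\label{lem:reuse}
Let $h^*$ be an exact maximizer of size $k\ge1$, and let $x=(1-\theta)k$ be an integer with $0\le\theta\le1/4$. If $|h|=k$ and $S_h(x)\ge(1-\zeta)S_{h^*}(x)$ with $\zeta\ge0$, then
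\[
U(h)\ge(1-16\theta^2-3\zeta)\,U^* .
\]
\end{lemma}

\begin{proof}
Put $\psi=S_h-S_{h^*}$, $A=h\setminus h^*$, $A'=h^*\setminus h$ and $j=2(k-x)=2\theta k\le k/2$. We must bound $-\psi(k)$ from above. By (\ref{eq:mono}), $\psi(x)\ge-\frac43\zeta U^*$. Since $h^*$ selects $k$ largest entries of column $k$, every $i\in A$ has $\Delta_i(k)\le U^*/k$.

Suppose first that $|A|<j$. From $S_{A'}(k)\le S_{A'}(x)=S_A(x)-\psi(x)$ and (\ref{eq:mono}) we get
\[
-\psi(k)\le\Big(\frac kx-1\Big)S_A(k)-\psi(x)\le\Big(\frac83\theta^2+\frac43\zeta\Big)U^* .
\]

Otherwise choose $R\subseteq A$ with $|R|=j$. Then
\begin{align*}
2U^*&\ge U(h\setminus R)+U(h^*\cup R)\\
&=S_{h^*}(k-j)+S_{h^*}(k+j)+\psi(k-j)-S_R(k-j)+S_R(k+j).
\end{align*}
By convexity, the first two terms add up to at least $2U^*$. Hence, by (\ref{eq:mono}),
\[
\psi(k-j)\le\Big(\frac k{k-j}-\frac k{k+j}\Big)S_R(k)\le\frac{16}3\theta\cdot2\theta U^*=\frac{32}3\theta^2U^* .
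\]
The point $x$ is the midpoint of $k-j$ and $k$, and
\[
\frac1{s+k-j}+\frac1{s+k}-\frac2{s+x}=\frac{2\theta^2k^2}{(s+k-j)(s+x)(s+k)}\le\frac{16}3\cdot\frac{\theta^2}{s+k}.
\]
Applying this to $S_{h^*}$, and convexity to $S_h$, gives $\psi(k-j)+\psi(k)-2\psi(x)\ge-\frac{16}3\theta^2U^*$. Altogether, $-\psi(k)\le(16\theta^2+\frac83\zeta)U^*$.
\end{proof}

\section{A Subquadratic Algorithm for F-Measure Maximization}\label{sec:algorithm}

\subsection{Sweeping over the Prediction Sizes}

Take polynomials and a grid as in Section~\ref{sec:band}, and an interval of integers $J\subseteq[m]$ that contains the grid and starts at $k_1$. Put $k_{Q+1}=\max J+1$. For $k_q\le k<k_{q+1}$, define
\[
H(k)=\{i:\pi_q(i)\le k\},\qquad \hat U_k=\sum_{i\in H(k)}f_i(k).
\]
If the grid is all of $J$, then $\hat U_k$ is the sum of the $k$ largest values $f_i(k)$.

We compute all $\hat U_k$ with two kinetic tournaments \citep{Basch1999} on a randomly labeled tree. The algorithm maintains a stage $q$, a set $H$ and the coefficients of the polynomial $f_H=\sum_{i\in H}f_i$. The labels are placed by a uniformly random injection on the leaves of a complete binary tree with $M$ leaves, where $M$ is a power of two and $m\le M<2m$. Each node stores two labels from its subtree, if they exist. Its \emph{outer winner} has the smallest rank $\pi_q$ among those outside $H$. Its \emph{inner winner} has the largest rank among those in $H$.

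An internal node obtains each winner by at most one comparison between the corresponding winners of its children. With this comparison it stores an \emph{expiry}, namely the first later stage at which the two labels are in the opposite order, or $\infty$ if there is none. Each node also stores the earliest expiry in its subtree.

Two operations are supported. To \emph{move} a label into or out of $H$, update $f_H$ and recompute the nodes on the path from its leaf to the root. To \emph{advance} to stage $q+1$, follow the stored minima to the comparisons that expire at $q+1$, and recompute their nodes and all ancestors from the bottom up. All other nodes remain correct, by induction on their height.

\begin{algorithm}[t]
\caption{Sweep over the prediction sizes}\label{alg:sweep}
\begin{algorithmic}
\STATE {\bf INPUT}: polynomials $f_1,\dots,f_m$, interval $J$, grid $k_1<\dots<k_Q$
\STATE {\bf build} the tree for stage $1$ and $H=H(k_1)$;
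\FOR{$q=1$ to $Q$}
\STATE {\bf store} $\hat U_{k_q}=f_H(k_q)$;
\FOR{$k=k_q+1$ to $k_{q+1}-1$}
\STATE {\bf move} the root's outer winner into $H$ and {\bf store} $\hat U_k=f_H(k)$;
\ENDFOR
\STATE {\bf undo} the moves of the preceding loop;
\IF{$q<Q$}
\STATE {\bf advance} to stage $q+1$;
\STATE {\bf while} $|H|<k_{q+1}$, move the root's outer winner into $H$;
\STATE {\bf while} the root's outer winner exists and precedes its inner winner, swap the two;
\ENDIF
\ENDFOR
\STATE {\bf return} $(\hat U_k)_{k\in J}$;
\end{algorithmic}
\end{algorithm}

The analysis combines Theorem~\ref{thm:band} with a random sampling argument in the style of \citet{Clarkson1989}. It bounds inversions by displacements, as in \citet{Diaconis1977}.

\begin{theorem}\label{thm:sweep}
For $2\le d\le m$, Algorithm~\ref{alg:sweep} computes $\hat U_k$ for all $k\in J$ in expected time $m\,Q^{1/3}\,\Gamma(m,d)$.
\end{theorem}

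\begin{proof}
\emph{Correctness.} Suppose that $H=H(k_q)$ when the algorithm advances. While $|H|<k_{q+1}$, the best label outside $H$ lies in $H(k_{q+1})$. If $|H|=k_{q+1}$ and $H\ne H(k_{q+1})$, then the best label outside $H$ lies in $H(k_{q+1})$ and the worst label in $H$ does not. Thus the two while loops end with $H=H(k_{q+1})$. They move every label of $H(k_q)\triangle H(k_{q+1})$ once, and no other label. The inner for loop visits the sets $H(k)$ between grid points and causes at most $2m$ further moves in total, including the undoing.

\emph{Cost of one node.} The sign ($+$, $0$ or $-$) of a polynomial $g$ of degree at most $d$ splits the integers of $J$ into at most $2d+1$ maximal runs. To find them, recursively find the runs of $g(x+1)-g(x)$. On each of these $g$ is monotone, so binary search splits it according to the sign of $g$. Then merge adjacent runs of equal sign. Applied to $g=f_i-f_j$, with one binary search in the grid per run, this yields the expiry of a comparison. A node is therefore recomputed in time $d^{O(1)}\log m$. The total running time is $d^{O(1)}\log^2m$ times the sum of $m$, the number of moves, and the number of comparisons that expire during advances.

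\emph{Number of moves.} Fix $\eta$ and $\beta$ as in Theorem~\ref{thm:band}, and let $K=d^{O(1/\eta)}\ge1$ be the factor in that theorem. Put $L_0=\lceil mQ^{\beta-1}\rceil$. Since $1\le Q\le m$, we have $L_0\le m$ and $L_0Q\le2mQ^\beta$. Theorem~\ref{thm:band} gives
\begin{equation}\label{eq:WL}
\frac{W(L)}L\le Km\,(m/L)^{\beta/(1-\beta)}\le KmQ^\beta\qquad(L_0\le L\le m).
\end{equation}
A label in $H(k_q)\triangle H(k_{q+1})$ either has $|o_q(i)|\le L_0$ or contributes at least $L_0$ to the $q$-th term of $W(L_0)$. Hence
\begin{equation}\label{eq:moves}
\sum_{q<Q}|H(k_q)\triangle H(k_{q+1})|\le(2L_0+1)Q+\frac{W(L_0)}{L_0}=O(KmQ^\beta).
\end{equation}

\emph{Number of expiries.} Call $(q,i,j)$ an \emph{$L$-reversal} if $-L\le o_q(i)<o_q(j)\le L$ and $o_{q+1}(i)>o_{q+1}(j)$. Let $e_{q,i}$ be the term of $W(L)$ with indices $q$ and $i$. Every $L$-reversal satisfies $e_{q,i}+e_{q,j}\ge o_q(j)-o_q(i)$. Charge it to the label with the larger term. The offsets at stage $q$ are distinct integers, so label $i$ receives at most $4e_{q,i}$ charges at that stage. There are thus at most $4W(L)$ $L$-reversals. They do not depend on the random placement.

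Consider a level of the tree with $B\le M/2<m$ nodes. If $B\le L_0$, at most $2BQ\le4mQ^\beta$ comparisons expire on this level. If $B>L_0$, put $L=\min\{m,\lceil8B\ln m\rceil\}$, so that $L_0\le L=O(B\log m)$.

Fix a child of a node on this level, and consider it just before the advance from stage $q$, when $H=H(k_q)$. If its outer winner has offset greater than $L$, then its subtree contains none of the $L$ labels with offsets $1,\dots,L$. This is impossible if $L=m$, and otherwise has probability at most $(1-\frac1{2B})^L\le m^{-4}$. The same bound holds for an inner winner with offset less than $-L$. Summing over children and stages, the expected number of expiring comparisons that involve such a winner is $O(1)$.

Every other expiring comparison on this level gives its own $L$-reversal, whose two labels lie below the same node of the level. Two given labels do so with probability at most $1/B$. By (\ref{eq:WL}), the expected number of these expiries is at most
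\[
4W(L)/B=O(KmQ^\beta\log m).
\]

Summing over the levels, the expected running time is $d^{O(1/\eta)}mQ^{1/3+\eta}\log^4m$. The choice $\eta=\frac16\sqrt{\log d/\log m}$ proves the theorem.
\end{proof}

The algorithm itself does not involve $\eta$. Inequality (\ref{eq:moves}) also provides a counterpart to the nested predictions of \citet{Lewis1995}. Combined with Lemma~\ref{lem:interp}, it shows that under every distribution there are sets $h_1,\dots,h_m$ with $|h_k|=k$ and $U(h_k)\ge(1-2^{-d})U_k$, such that $\sum_k|h_k\triangle h_{k+1}|\le m^{4/3}\Gamma(m,d)$.

\subsection{Maximization to a Prescribed Precision}

\begin{theorem}\label{thm:approx}
Let $b\ge2$ be an integer. There is an algorithm that, for every distribution, always returns a $2^{-b}$-optimal prediction and runs in expected time
\[
m\cdot\min\{m^{1/3},2^{b/6}\}\cdot\Gamma(m,b).
\]
It reads only $p_0$ and $O(b\log m)$ columns of $\Delta$ that are fixed in advance. The guarantee continues to hold if these inputs have relative error at most $2^{-b}/(400b)$.
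\end{theorem}

\begin{proof}
Let $\epsilon=2^{-b}$, $\xi=\epsilon/(400b)$ and $d=b+4$. If $d>m$, run GFM on the supplied entries. Its output is $2\xi$-optimal, and its cost is within the stated bounds.

Otherwise apply Lemma~\ref{lem:interp} to each block $J$. The resulting relative error satisfies $\delta\le\epsilon/32+\epsilon/32=\epsilon/16$. Define a grid in $J$ by setting $k_1=\min J$ and letting $k_{q+1}$ be the least integer $k>k_q$ in $J$ with $32(k-k_q)^2>\epsilon k_q^2$, as long as there is one. This grid has $Q=O(\min\{m,\epsilon^{-1/2}\})$ points. Run Algorithm~\ref{alg:sweep} on every block. Let $H(0)=\emptyset$, and let $\hat U_0$ be the supplied value of $p_0$. Choose $\hat k$ to maximize $\hat U_k$ over $0\le k\le m$, and return $H(\hat k)$, which is recovered by sorting once. The time bound follows from Theorem~\ref{thm:sweep}.

Let $h^*$ be an exact maximizer and $k=|h^*|$. If $k=0$, then $H(k)=h^*$. Otherwise let $x$ be the last grid point not exceeding $k$ in the block of $k$. Then $\theta=(k-x)/k$ satisfies $\theta^2\le\epsilon/32$, and
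\[
(1+\delta)S_{H(k)}(x)\ge\sum_{i\in H(k)}f_i(x)\ge\sum_{i\in h^*}f_i(x)\ge(1-\delta)S_{h^*}(x).
\]
Lemma~\ref{lem:reuse} applies with $\zeta=2\delta$. In both cases, $U(H(k))\ge(1-\epsilon/2-6\delta)U^*$. By (\ref{eq:interp}), each $\hat U_l$ approximates $U(H(l))$ with relative error at most $\delta$. Therefore
\[
U(H(\hat k))\ge(1-2\delta)\,U(H(k))\ge(1-\epsilon/2-8\delta)U^*\ge(1-\epsilon)U^*.\qedhere
\]
\end{proof}

For example, relative error $1/m$ costs $m^{7/6+o(1)}$, and relative error $m^{-\log m}$ costs $m^{4/3+o(1)}$.

\subsection{Exact Maximization}

\begin{theorem}\label{thm:exact}
There is an algorithm that, given only $\Delta$ and $p_0$, always returns an exact solution of (\ref{eq:problem}). It always terminates in time $O(m^2)$, and its expected running time is at most $m^{4/3}\,\Gamma(m,\kappa)$, where $\kappa$ is the resolution of $P$.
\end{theorem}

\begin{proof}
For $d=2,4,8,\dots$, as long as $2d+1\le m$, perform the two tests below. Interleave this computation step by step with GFM, and return the first answer obtained.

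\emph{First test.} This is a Prony-type test for few cardinalities. The column sums of $\Delta$ are values of
\[
\sigma(x)=\sum_i\Delta_i(x)=\sum_{s=1}^m\frac{\mu_s}{s+x},\qquad\mu_s=2s\,P(|Y|=s)\ge0 .
\]
By linear algebra, search for polynomials $u\ne0$ and $v$ with $\deg u\le d$, $\deg v\le d-1$ and $u(k)\sigma(k)=v(k)$ for $k=1,\dots,2d+1$. They exist if $r\le d$.

Suppose that such polynomials are found. The function $u^2\sigma-uv$ vanishes at $1,\dots,2d+1$. It differs from $\sum_s\mu_su(-s)^2/(s+x)$ by a polynomial of degree at most $2d-1$. Taking the divided difference of order $2d$ at these points gives
\[
\sum_{s=1}^m\frac{\mu_s\,u(-s)^2}{(s+1)\cdots(s+2d+1)}=0 .
\]
Hence $u(-s)=0$ whenever $\mu_s>0$. Let $u_0(x)$ be the product of the factors $s+x$ over all $s\in[m]$ with $u(-s)=0$. It is positive for $x>0$, and each $f_i=u_0\Delta_i$ is a polynomial of degree less than $d$, which we interpolate from the first $d$ columns. Algorithm~\ref{alg:sweep}, with interval and grid both equal to $[m]$, returns exactly $u_0(k)U_k$ for every $k$. This determines the best size, and one selection gives a maximizer.

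\emph{Second test.} Apply Lemma~\ref{lem:interp} with $\xi=0$, and run Algorithm~\ref{alg:sweep} on every block with the whole block as grid. Put $\hat U_0=p_0$ and $\delta=2^{-d-1}$. Then $|\hat U_k-U_k|\le\delta U_k$ for all $k$. Consequently, the set
\[
\mathcal C=\{k:\hat U_k\ge(1-2\delta)\max\nolimits_l\hat U_l\}
\]
contains all optimal sizes, and every $k\in\mathcal C$ has $U_k\ge(1-4\delta)U^*$. If $|\mathcal C|\le\lceil m^{1/3}\rceil$, compute $U_k$ directly from the input for each $k\in\mathcal C$ and return a best prediction. This takes time $O(m^{4/3})$, and the answer is exact. The test succeeds if $4\delta<\gamma$, in particular if $d\ge2+\log_2(1/\gamma)$.

One of the tests therefore succeeds in any round with $d\ge\kappa$. All rounds that are executed have $d<2\kappa$, and Theorem~\ref{thm:sweep} bounds their expected cost by $m^{4/3}\Gamma(m,\kappa)$. If the rounds are exhausted without success, then $\kappa=\Omega(m)$, and GFM itself meets the bound.
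\end{proof}

Distributions on which this algorithm is slow are unstable. A random change in the weight of a single outcome makes it fast.

\begin{corollary}\label{cor:smoothed}
Let $P$ be arbitrary, let $b\ge2$, and draw $\tau$ uniformly from $[0,2^{-b}]$. Put $P_\tau(y)=(P(y)+\tau\assert{y=[m]})/(1+\tau)$. The algorithm of Theorem~\ref{thm:exact} finds an exact maximizer for $P_\tau$ in time $m^{4/3}\,\Gamma(m,b+\log m)$, in expectation over $\tau$ and its own random choices.
\end{corollary}

\begin{proof}
Under $P_\tau$, the best value for size $k$, multiplied by $1+\tau$, is $U_k+2\tau k/(m+k)$. The slopes of these $m+1$ affine functions of $\tau$ differ pairwise by at least $1/(2m)$. Two of them are within $g=2^{-b}/(4m^4)$ of each other only on an interval of length at most $4mg$. There are at most $m^2$ pairs, so with probability at least $1-1/m$ all differences exceed $g$. In that case $\gamma\ge g/2$ and $\kappa=O(b+\log m)$. The remaining event contributes $O(m^2)/m$ to the expectation.
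\end{proof}

\section{A Quadratic Lower Bound at Linear Precision}\label{sec:lower}

One may ask whether Theorem~\ref{thm:exact} holds without any dependence on $\kappa$. It does not, even if errors are permitted with constant probability.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Suppose that a randomized algorithm, given $p_0$ and access to $\Delta$, returns a $2^{-Cm}$-optimal prediction with probability at least $2/3$ for every distribution. Then, for some distribution, it reads at least $m^2/18-O(m)$ entries of $\Delta$ in expectation.
\end{theorem}

As in the dimension bound of \citet{Zhang2026}, the hard distribution has many tied predictions. Ours is a different one. It gives positive probability to every nonempty set, which allows us to change the optimal size by altering only three entries of $\Delta$.

By Theorem~\ref{thm:approx}, there is a constant $c>0$ such that $m^c$ bits of precision can be reached in time $O(m^{3/2})$. By Theorem~\ref{thm:lower}, $Cm$ bits require quadratic time. The problem thus becomes quadratic only when the number of bits is a power of $m$.

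\section{Application to Samples and Graphical Models}\label{sec:application}

A subquadratic algorithm is most useful when $\Delta$ never has to be written down. The few columns required by Theorem~\ref{thm:approx} can be obtained from the tilted marginals
\[
G_i(t)=\E\big[\assert{i\in Y}\,t^{|Y|}\big]=\sum_{s=1}^mp_{is}t^s .
\]
The tool is the standard approximation of $1/z$ by exponential sums \citep[see][]{Beylkin2010}, of which we need only an elementary version.

\begin{corollary}\label{cor:models}
Let $2\le b\le m$. Suppose that $p_0$, and the vector $(G_i(t))_{i\in[m]}$ for any given $t\in(0,1)$, can each be computed in time $T_0$. Then a $2^{-b}$-optimal prediction can be computed in expected time $O((b+\log m)^2T_0)+m^{4/3}\Gamma(m,b)$.
\end{corollary}

\begin{proof}
Let $\xi=2^{-b}/(400b)$, and choose $n=O(b+\log m)$ with $2(2/3)^n\le\xi/(2m)$. For an integer $z\ge1$, we have $1/z=\int_0^1t^{z-1}dt$. Consider the intervals $[1-2\ell,1-\ell]$ for $\ell=2^{-1},\dots,2^{-n}$. On each, replace $t^{z-1}$ by its interpolant at $n$ equally spaced points of the middle third. Since $|t^{z-1}|\le1$ on the unit disc, Cauchy's estimate bounds the $n$-th derivative on the interval by $n!\,\ell^{-n}$. The interpolation error is therefore at most $(2/3)^n$.

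Integrate the interpolants and omit $[1-2^{-n},1]$. This gives $n^2$ nodes $t_l$ and weights $w_l$, independent of $z$ and computable in time $n^{O(1)}$, with $|1/z-\sum_lw_lt_l^{z-1}|\le\xi/(2m)$. Since $s+k\le2m$, the number $2\sum_lw_lt_l^{k-1}G_i(t_l)$ approximates $\Delta_{ik}$ with relative error at most $\xi$. Compute it for the columns read in Theorem~\ref{thm:approx}, and apply that theorem.
\end{proof}

For a Markov chain or a tree-structured model, such as a linear-chain conditional random field, one has $T_0=O(m)$. It suffices to multiply the weight of each active label by $t$ and run the sum-product algorithm. For $b=m^{o(1)}$, the entire inference then takes expected time $m^{4/3+o(1)}$. For the empirical distribution of label sets $y_1,\dots,y_N$, as produced by nearest neighbors or by sampling from a classifier chain, one has $T_0=O(m+N+\sum_j|y_j|)$.

\section{Discussion}

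GFM treats the $m$ prediction sizes as unrelated selection problems. We have shown that their solutions are closely related under every distribution, unless a polynomial number of bits is demanded. This reduces the running time from $m^2$ to $m^{4/3+o(1)}$. The same reduction holds for exact maximization whenever the resolution is $m^{o(1)}$, while in the unrestricted worst case GFM is optimal up to a constant factor.

We do not claim that the exponent $4/3$ is optimal. It comes from the exponent $3/2$ in Theorem~\ref{thm:band}, and a smaller exponent there would improve the analysis of the same algorithm. Our results count arithmetic operations, we have not optimized the factor $\Gamma$, and we report no experiments. Polynomial partitioning, which is responsible for the size of this factor, occurs only in the analysis. The algorithm needs just interpolation and a tournament tree.

\appendix
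\section*{Proofs of Theorems}

We use the following polynomial partitioning theorem \citep[Theorem 4.1]{Guth2015}. There is an absolute constant $C_0\ge1$ such that, for every set of $T$ points in $\R^3$ and every integer $D\ge1$, there is a nonzero real polynomial $Z$ of degree at most $D$ for which each connected component of $\{Z\ne0\}$ contains at most $C_0T/D^3$ of the points.

\bigskip
\noindent{\bf Theorem \ref{thm:band}.} {\it Let $0<\eta\le1/6$ and $\beta=1/3+\eta$. For $1\le L\le m$,
\[
W(L)\le d^{O(1/\eta)}\,L^2\,(m/L)^{1/(1-\beta)} .
\]}

\begin{proof}
\emph{Step 1: General position.} Add small constants $\tau_1>\dots>\tau_m$ to $f_1,\dots,f_m$. For a nonempty open set of such vectors, the values at each $k_q$ become distinct and are ordered according to $\pi_q$. Choose the vector so that, for every pair $\{i,j\}$, the difference $\tau_j-\tau_i$ is none of the finitely many critical values of $f_i-f_j$. Require also that, for any two different pairs, $(\tau_j-\tau_i,\tau_{j'}-\tau_{i'})$ is not on the curve $x\mapsto((f_i-f_j)(x),(f_{i'}-f_{j'})(x))$. These conditions exclude only a null set. We may thus assume that the polynomials are distinct, that their graphs meet only with different derivatives, and that no two crossings have the same abscissa. The value of $W(L)$ is unchanged.

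\medskip
\emph{Step 2: Systems of arcs.} An \emph{arc} is the graph of some $f_i$ over a bounded open interval. It carries a \emph{state}, which is a step function on that interval with values in $\{-L,\dots,L\}$ and finitely many jumps. A jump is the right limit minus the left limit. A \emph{system} is a finite family of arcs, in which arcs of the same polynomial have disjoint intervals, together with a set of marked crossings called \emph{exchanges}. At an exchange, the state of the arc with the larger derivative must jump by $-1$, and the state of the other arc by $+1$. We write $n$ for the number of arcs, $T$ for the number of exchanges, and $E$ for the sum of the absolute values of all jumps that do not belong to exchanges. Always $T\le dn^2$.

The initial system consists of the $m$ graphs over $(0,m+1)$. Let $\chi$ be a nondecreasing step function from $k_1$ to $k_Q$, with $\chi(k_q)=k_q$ for all $q$. We choose it to have unit jumps, located at noninteger points where no graphs cross. The state of $f_i$ at $x$ is $\clip_L(\mathrm{rank}_i(x)-\chi(x))$, where $\mathrm{rank}_i(x)$ is the rank of $f_i(x)$ in decreasing order.

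At a crossing, two adjacent ranks are swapped, and the rank of the polynomial with the larger derivative decreases. Either no state changes, or the two states change as required for an exchange. We mark all crossings of the second kind. A jump of $\chi$ changes at most $2L$ states, each by one. For the initial system, therefore,
\begin{equation}\label{eq:initial}
n=m,\qquad E\le2Lm,\qquad W(L)\le2T+E .
\end{equation}

\medskip
\emph{Step 3: Few exchanges meet a given surface.} Consider any system. Lift each arc to $\R^3$ by $x\mapsto(x,f_i(x),f_i'(x))$. An exchange determines a closed vertical segment of positive length that joins the two lifted arcs. Let $Z(x,y,z)$ be a nonzero polynomial of degree at most $D$, and call an exchange \emph{cut} if its segment meets $\{Z=0\}$. We claim that the number $X$ of cut exchanges satisfies
\begin{equation}\label{eq:cut}
X\le C_1d^2D^3Ln+2DE
\end{equation}
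for an absolute constant $C_1\ge1$.

Call an exchange at $(x,y)$ \emph{degenerate} if $Z(x,y,\cdot)$ vanishes identically. Let $c(x,y)$ be a nonzero coefficient of $Z$, viewed as a polynomial in $z$. All degenerate exchanges lie on $\{c=0\}$. At most $D$ of the polynomials satisfy $c(x,f_i(x))\equiv0$, since they are distinct roots of $c$ over the field $\R(x)$. These polynomials have at most $dD^2$ crossings among themselves. Any arc of another polynomial meets $\{c=0\}$ at most $dD$ times. Since crossings have distinct abscissae, there are $O(dD^2n)$ degenerate exchanges.

To count the others, define
\[
\lambda(x,y,z)=\#\{z'<z:Z(x,y,z')=0\}+\#\{z'\le z:Z(x,y,z')=0\}
\]
if $Z(x,y,\cdot)\not\equiv0$, and $\lambda(x,y,z)=0$ otherwise. Then $0\le\lambda\le2D$, and $\lambda$ is nondecreasing in $z$. For a nondegenerate cut exchange, $\lambda$ is larger at the upper end of the segment than at the lower end. This also holds if the segment meets the surface only at an endpoint.

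The function $\lambda_i(x)=\lambda(x,f_i(x),f_i'(x))$ is locally constant outside a set of at most $\Lambda=O(d^2D^2)$ points. To see this, put $G(x,u)=Z(x,f_i(x),f_i'(x)+u)$, a polynomial of degree at most $dD$. If $G=0$, then $\lambda_i=0$. Otherwise let $G^*$ be the square-free part of $uG(x,u)$. Its leading coefficient and its discriminant with respect to $u$ are nonzero polynomials in $x$ of degree $O(d^2D^2)$. Exclude their zeros, and also the zeros of $G(x,0)$ unless this polynomial vanishes identically. On each remaining interval, the real roots of $G^*(x,\cdot)$ are simple, constant in number and continuous in $x$, and one of them is $0$. So the number of distinct negative roots of $G(x,\cdot)$ is constant there. Since $\lambda_i(x)$ is twice this number plus $\assert{G(x,0)=0}$, it is constant too.

For one arc, multiply each jump of its state by the value of $\lambda_i$ at that point, and add the products. On each of the at most $\Lambda+1$ intervals between excluded points, the jumps telescope to at most $2L$ in absolute value. At each excluded point, the jump is also at most $2L$ in absolute value. The sum therefore has absolute value at most $(2\Lambda+1)\cdot4DL$.

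Now add these sums over all arcs. Each exchange contributes the value of $\lambda$ at the lower end of its segment minus the value at the upper end. This is never positive, and it is at most $-1$ for a nondegenerate cut exchange. All other jumps together contribute at most $2DE$. Hence there are at most $(2\Lambda+1)\cdot4DLn+2DE$ nondegenerate cut exchanges, which proves (\ref{eq:cut}).

\medskip
\emph{Step 4: Splitting a system.} Fix $D$, and define the \emph{weight} of a system as
\[
\omega=C_1d^2D^2Ln+E .
\]
Choose $Z$ by applying the partitioning theorem to the midpoints of the $T$ segments. By (\ref{eq:cut}), $X\le2D\omega$.

Discard the arcs whose lifts lie in $\{Z=0\}$. Split each remaining arc at the at most $dD$ points where its lift meets $\{Z=0\}$. For each component of $\{Z\ne0\}$, form a new system from the pieces whose lifts lie in it, with the inherited states. Its exchanges are the old exchanges whose segments lie in that component. Every exchange that is not cut belongs to exactly one new system, and each new system has at most $C_0T/D^3$ exchanges.

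The new systems have at most $(dD+1)n$ arcs in total. Their values of $E$ add up to at most $E+2X$, because the only newly unmarked jumps are those of cut exchanges. Their total weight is thus at most
\[
(dD+1)\omega+4D\omega\le6dD\,\omega .
\]

\medskip
\emph{Step 5: Iteration.} Take $D=\lceil(6C_0d)^{1/(3\eta)}\rceil=d^{O(1/\eta)}$ and $\rho=D^3/C_0$. Then $\rho^\beta\ge6dD$, and in particular $\rho>1$. Let $T$ and $\omega$ now refer to the initial system. If $T\le L^2$, the theorem follows from (\ref{eq:initial}). Otherwise let $j\ge1$ be the least integer with $\rho^j\ge T/L^2$, and apply Step~4 recursively to depth $j$.

Each final system, with parameters $n'$, $T'$ and $\omega'$, satisfies
\[
T'\le\min\{L^2,dn'^2\}\le\sqrt d\,Ln'\le\omega' .
\]
Every initial exchange is either cut in some round or belongs to a final system. Therefore
\[
T\le2D\omega\sum_{l=0}^{j-1}(6dD)^l+(6dD)^j\omega\le2(6dD)^j\omega\le12dD\,\omega\,(T/L^2)^\beta ,
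\]
where the last step uses $(6dD)^{j-1}\le\rho^{\beta(j-1)}\le(T/L^2)^\beta$. By (\ref{eq:initial}), $\omega\le d^{O(1/\eta)}Lm$. It follows that $(T/L^2)^{1-\beta}\le d^{O(1/\eta)}m/L$. Since $1\le1/(1-\beta)\le2$, both $T$ and $E$ are at most $d^{O(1/\eta)}L^2(m/L)^{1/(1-\beta)}$, and (\ref{eq:initial}) completes the proof.
\end{proof}

\bigskip
\noindent{\bf Theorem \ref{thm:lower}.} {\it There is an absolute constant $C$ with the following property. Suppose that a randomized algorithm, given $p_0$ and access to $\Delta$, returns a $2^{-Cm}$-optimal prediction with probability at least $2/3$ for every distribution. Then, for some distribution, it reads at least $m^2/18-O(m)$ entries of $\Delta$ in expectation.}

\begin{proof}
We may assume that $m\ge12$.

\medskip
\emph{Step 1: A distribution for which all positive sizes are optimal.} Let $\nu$ be the distribution obtained by choosing $s$ uniformly from $[m]$ and then a uniform set of size $s$. Under $\nu$, every prediction of size $k\ge1$ has value $2\phi(k)/(k+1)$, where
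\[
\phi(x)=\frac1{m^2}\sum_{s=1}^ms\,\frac{x(x+1)}{s+x}=\frac1{m^2}\sum_{s=1}^ms\Big(x+1-s+\frac{s(s-1)}{s+x}\Big).
\]
On $x\ge0$, the function $\phi$ is convex, with $\phi(0)=0$ and $0\le\phi'\le1$. The numbers
\[
u_k=1+\assert{k=1}-\big(\phi(k)-\phi(k-1)\big)
\]
are therefore nonnegative and nonincreasing, and $u_1+\dots+u_k=k+1-\phi(k)$. Add mass $u_i$ to $\nu$ at each singleton $\{i\}$. Divide by the total mass $N\le m+2$, and call the result $P^0$. A best prediction of size $k\ge1$ under $P^0$ is $[k]$, and
\[
U_k=\frac1N\Big(\frac{2\phi(k)}{k+1}+\frac{2(u_1+\dots+u_k)}{k+1}\Big)=\frac2N .
\]
Moreover, $p_0=0$.

\medskip
\emph{Step 2: Changing three entries.} Fix a label $i$. For $1\le s\le m-1$, define a signed measure $\nu_{is}$ as the uniform distribution on the $s$-sets containing $i$, minus $(s-1)/s$ times the uniform distribution on the $s$-sets avoiding $i$. Its total mass is $1/s$. It gives mass $1$ to the event $i\in Y$, and mass
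\[
\frac{s-1}{m-1}-\frac{s-1}s\cdot\frac s{m-1}=0
\]
to the event $j\in Y$ for each $j\ne i$. Its density with respect to the uniform distribution on $s$-sets is at most $m$ in absolute value. On the other hand, $P^0$ dominates $1/(mN)$ times that uniform distribution. Thus $P^0+\sum_{s<m}e_s\nu_{is}$ is a probability distribution whenever $e\in\R^m$ satisfies
\begin{equation}\label{eq:feasible}
e_m=0,\qquad\sum_{s=1}^m\frac{e_s}s=0,\qquad\max_s|e_s|\le\frac1{m^2N}.
\end{equation}
It has $p_0=0$, and its matrix differs from that of $P^0$ only in row $i$, where the function $g(x)=\sum_s2e_s/(s+x)$ is added.

Let $I\subseteq[m]$ have three elements. The two equations in (\ref{eq:feasible}) and the conditions $g(k)=0$ for $k\in[m]\setminus I$ are $m-1$ homogeneous linear equations in $m$ unknowns. Take a nonzero solution, scaled so that $\max_s|e_s|=1/(m^2N)$. The polynomial $g(x)\prod_{l=1}^m(l+x)$ has degree at most $m-1$. Interpolating it at $1,\dots,m$ and evaluating at $-s$ gives
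\[
2e_s\prod_{l\ne s}(l-s)=\sum_{k=1}^mg(k)\prod_{l=1}^m(l+k)\prod_{l\ne k}\frac{-s-l}{k-l}.
\]
For every $k\in[m]$, we have $\prod_{l\ne k}|k-l|=(k-1)!\,(m-k)!\ge(m-1)!/2^{m-1}$. Hence
\[
2|e_s|\le m\,(2m)^{2m-1}\Big(\frac{2^{m-1}}{(m-1)!}\Big)^2\max_{k\in I}|g(k)|=2^{O(m)}\max_{k\in I}|g(k)| .
\]
After changing the sign of $e$ if necessary, some $k\in I$ has $g(k)>2^{-Cm}$, for an absolute constant $C$. Call the resulting distribution $P^{i,I}$.

Suppose that $i\le m/2$ and that all elements of $I$ exceed $m/2$. Then $i\in[k]$, so $U^*>2/N+2^{-Cm}$ under $P^{i,I}$. Predictions with size outside $I$ still have value at most $2/N$. Since $U^*\le1$, every $2^{-Cm}$-optimal prediction has its size in $I$.

\medskip
\emph{Step 3: Counting accesses.} Fix $t=\lfloor m/6\rfloor$ disjoint triples of integers in $(m/2,m]$. Draw $I$ uniformly from them and, independently, draw $i$ uniformly from $\{1,\dots,\lfloor m/2\rfloor\}$. Let $R$ be the expected number of entries that the algorithm reads on $P^0$.

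Run the algorithm on $P^0$ and on $P^{i,I}$ with the same random choices. The two runs coincide unless the first reads an entry in $\{i\}\times I$, which has probability at most $R/(\lfloor m/2\rfloor t)$. The output of the first run has its size in $I$ with probability at most $1/t$. If neither event occurs, the second run fails. Consequently,
\[
\frac23\le\frac R{\lfloor m/2\rfloor\,t}+\frac1t ,
\]
and $R\ge\lfloor m/2\rfloor(2t/3-1)=m^2/18-O(m)$.
\end{proof}

\end{document}
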